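# PATTERN HULLS CHARACTERIZE GENERIC RECOVERY OF COUNTABLE-STATE MARKOV LAWS FROM INCOMPLETE DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Imputation by matching one marginal per missingness pattern relies on those marginals determining the joint law. Standard guarantees for graphical models require every clique to be observed within one pattern. We show that the exact generic condition replaces each pattern by its *hull*, its closure under induced paths. Consider any known graph, countably infinite alphabets, and completely random masks that reveal each coordinate with positive probability. If every clique lies in the hull of a pattern, then a Baire-generic Markov law is identified, and marginal optimal transport recovers it consistently. Otherwise no strictly positive law is identified. The criterion is testable in polynomial time, extends to every target marginal, and can hold for pairwise disjoint patterns. We also treat unbounded real-valued and count variables with continuous sublinear potentials, assuming that every edge is observed. There the same criterion gives identification almost surely under Matérn or squared-exponential Gaussian process priors, and it is necessary when the graph is chordal or all pairs are observed. The results concern identification and consistency, not rates.

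## 1 INTRODUCTION

Split questionnaires, merged registries and partial recordings produce tables with no complete row. When values are missing completely at random (MCAR), such a table reveals one marginal for each pattern of observed coordinates. Marginal Optimal Transport (MOT; Anonymous, 2026) fits a joint model to these marginals in Wasserstein distance. That paper proves identification when the law is Markov on a chordal graph whose maximal cliques are exactly the patterns. It describes verifiable graphical conditions for joint recovery as an open problem.

Masks are seldom aligned with the graph in this way. The usual argument, which multiplies clique marginals together, also ignores useful information. If two non-adjacent variables are observed together, their dependence must pass through the variables between them. Their marginal therefore constrains cliques that no row displays.

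Determining how much this reveals raises three difficulties. (1) The inverse problem is nonlinear. An observed marginal is a sum of products of unknown potentials, and uniqueness must hold against degenerate competitors as well as regular ones. (2) Patterns need not overlap, so there may be no common variable on which to match. (3) An exact criterion needs a converse that preserves all observed marginals simultaneously, on graphs with no closed-form factorisation.

We address these through the hull $\operatorname{conv}(\Lambda)$ of a pattern, the smallest superset of $\Lambda$ that is closed under induced paths. Throughout, masks are MCAR and every coordinate is sometimes observed.

(1) On countably infinite alphabets we solve the generic identification problem for every known graph, pattern family and target marginal (Theorem 1). If every clique lies in a pattern hull, the joint law is identified on a dense $G_\delta$ set. If not, it is identified at no strictly positive law. For example, on a square grid of any size, the univariate marginals and the table of **one** non-adjacent pair determine a generic joint law.

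(2) In that model MOT is consistent at every identified law (Theorem 2), although no estimator is uniformly consistent once a clique is unobserved (Proposition 2). The criterion can be checked in polynomial time (Proposition 4).

(3) For unbounded real-valued and count variables with continuous sublinear potentials and observed edges, the criterion suffices under an explicit condition on the potentials (Theorem 3). That condition holds almost surely under standard Gaussian process priors. Bivariate marginals can then determine both the graph and interactions of arbitrarily high order.

## 2 RELATED WORK

### 2.1 Optimal Transport

Muzellec et al. (2020) introduced imputation by transport between batches, and MOT moves the comparison to pattern marginals. We use the MOT objective but none of that paper's theorems. Naepels et al. (2026) use transport to select a Gaussian graphical model from node marginals alone, a setting in which the joint law is only partially identified.

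### 2.2 Distribution Learning

Clique marginals determine a positive Markov law on a finite alphabet (Birch, 1963; Lauritzen, 1996). Ibrahim & Fu (2021) recover low-rank latent class models from pairwise marginals by nonnegative matrix factorisation.

The hull is a known object, the monophonic convex hull (Duchet, 1988). It is also the smallest superset onto which a graphical model is collapsible (Asmussen & Edwards, 1983; Wang et al., 2011). Heng et al. (2025) compute it by absorbing the close separators of Takata (2010). In that literature the data on the hull are available and are used to simplify inference. Our main step goes the other way: generically, the marginal on a set, together with the univariate marginals, *determines* the marginal on its hull.

We borrow three further ideas. Anchor states come from separable factorisation (Donoho & Stodden, 2003; Arora et al., 2012). The use of extreme values of a variable is identification at infinity (Chamberlain, 1986). Injectivity of conditional expectations is completeness (Newey & Powell, 2003), whose genericity is studied by Chen et al. (2014) and Andrews (2017).

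### 2.3 Missing Value Imputation

Vinci et al. (2019) identify a Gaussian graphical model when all edges are observed, and study partial graph recovery otherwise. Hoang et al. (2026) identify a directed model when each variable is observed together with its parents. Data combination relies on conditional independence given shared variables, or on exclusion restrictions (Ridder & Moffitt, 2007). The complete criteria of Nabi et al. (2020) concern the missingness mechanism and assume that complete rows can occur. We know of no earlier necessary and sufficient condition for generic recovery on arbitrary graphs and pattern families.

## 3 PATTERN HULLS

Let $G$ be an undirected graph on $V=[d]$. A clique is any complete vertex set, not necessarily maximal. Each row reveals $X_\Lambda$, where the pattern $\Lambda\sim\pi$ is independent of $X\sim p$. Let $\mathcal H$ be the support of $\pi$, and write $p_A$ for the marginal on $A\subseteq V$. The MOT objective is

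$$\mathrm{MW}(q)=\sum_{\Lambda\in\mathcal H}\pi(\Lambda)\,\mathrm W_1(q_\Lambda,p_\Lambda). \tag{1}$$

It vanishes exactly when $q$ and $p$ generate the same observed data. We say that $p_U$ is *identified* if every $q$ in the model with $\mathrm{MW}(q)=0$ satisfies $q_U=p_U$. No genericity is ever imposed on the competitor $q$. All proofs are in the appendices.

### 3.1 Hull Coverage

**Assumption 1** (Coordinate Coverage). Every coordinate belongs to some pattern in $\mathcal H$.

**Definition 1** (Hull). A set $K\subseteq V$ is *convex* if it contains every induced, or chordless, path whose ends are in $K$. The *hull* $\operatorname{conv}(A)$ is the intersection of all convex sets containing $A$.

**Definition 2** (Hull Coverage). A nonempty set $U\subseteq V$ is *hull-covered* if every clique contained in $\operatorname{conv}(U)$ is contained in $\operatorname{conv}(\Lambda)$ for some $\Lambda\in\mathcal H$.

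The joint law corresponds to $U=V$. The marginal on $U=\Lambda\cup\{j\}$ gives the conditional law needed to impute coordinate $j$ in a row with pattern $\Lambda$.

### 3.2 Identifiability

Let every variable take values in $\mathbb N=\{1,2,\dots\}$. Let $\mathcal F_m$ be the set of laws with support exactly $[m]^d$ that factorise over the cliques of $G$, and put $\mathcal F=\bigcup_m\mathcal F_m$. The model $\mathcal P_G$ is the $\ell^1$ closure of $\mathcal F$.

This is a complete metric space that contains every factorising law. The strictly positive Markov laws form a dense $G_\delta$ in it, that is, a countable intersection of dense open sets (Lemma 3). A property is *generic* if it holds on a dense $G_\delta$. The radius of the identified set is

$$\rho_U(p)=\sup\{\|q_U-p_U\|_1:\ q\in\mathcal P_G,\ q_\Lambda=p_\Lambda\text{ for all }\Lambda\in\mathcal H\}. \tag{2}$$

**Theorem 1** (Hull Criterion). *Let $G$ be any graph, let $\mathcal H$ satisfy Assumption 1, and let $U\subseteq V$ be nonempty.*

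*(a) If $U$ is hull-covered, the laws $p\in\mathcal P_G$ at which $p_U$ is identified form a dense $G_\delta$.*

*(b) Otherwise they form a nowhere dense set. If in addition $U$ is convex, for instance $U=V$, this set contains no strictly positive law.*

Exact generic recovery uses the unbounded alphabets. For finite tables the same criterion governs approximate recovery.

**Corollary 1** (Finite Tables). *Let Assumption 1 hold and let $p^0\in\mathcal F_m$ with $m\ge2$. If $V$ is hull-covered, then for every $\varepsilon>0$ there is $p\in\mathcal F$, possibly on a larger alphabet, such that $\|p-p^0\|_1<\varepsilon$ and $\rho_V<\varepsilon$ on a neighbourhood of $p$. Otherwise $\rho_V$ is bounded away from zero on a neighbourhood of $p^0$.*

### 3.3 Limits of Recovery

A clique outside every hull leaves an explicit amount of ambiguity.

**Proposition 1** (Uncovered Cliques). *Under Assumption 1, if a clique $C$ lies in no pattern hull, then every $p\in\mathcal P_G$ satisfies*

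$$\rho_C(p)\ \ge\ 2^{|C|}\sum_{x_{-C}}\ \min_{y\in\{1,2\}^C}p(y,x_{-C}). \tag{3}$$

When some clique is unobserved, "generic" cannot be strengthened to "all", or even to "all laws in some open set".

**Proposition 2** (No Uniform Recovery). *If every clique lies in a pattern, every law in $\mathcal F$ is identified. Otherwise unidentified laws are dense in $\mathcal P_G$, and no estimator of $p$ is uniformly consistent on any nonempty open set.*

### 3.4 Marginal Transport Estimator

Use the Hamming ground cost, which is the categorical part of the Gower cost in MOT. Given $n$ independent rows, let $\widehat{\mathrm{MW}}_n$ be (1) with empirical pattern frequencies and empirical marginals.

**Theorem 2** (Consistency). *Let Assumption 1 hold and $p\in\mathcal P_G$. Suppose $\hat p^{\,n}\in\mathcal P_G$ minimises $\widehat{\mathrm{MW}}_n$ up to $o(1)$. Then almost surely, for every $U$,*

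$$\limsup_n\|\hat p^{\,n}_U-p_U\|_1\le\rho_U(p).$$

*In particular, if $U$ is hull-covered, then for generic $p$ and every $\Lambda\subseteq U$, almost surely*

$$\sum_{x_\Lambda}p_\Lambda(x_\Lambda)\,\big\|\hat p^{\,n}_U(\cdot\mid x_\Lambda)-p_U(\cdot\mid x_\Lambda)\big\|_1\longrightarrow0. \tag{4}$$

### 3.5 Real-Valued and Count Variables

A topologically generic property need not be probable under a natural prior. When all edges are observed, a different argument gives an almost-sure result and also covers continuous data.

For each $v$, let $\mu_v$ be a probability measure on $\mathbb R$ with unbounded support $\mathcal X_v$ and with $\int e^{\lambda|t|}\,d\mu_v<\infty$ for some $\lambda>0$. Gaussian, Laplace and Poisson coordinates may be mixed. Let $\mathcal B_A$ be the Banach space of continuous functions on $\mathcal X_A$ with $f(x)=o(|x|)$ at infinity, normed by $\sup|f(x)|/(1+|x|)$. The model consists of the densities, relative to $\mu=\bigotimes_v\mu_v$,

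$$p_\theta(x)\propto\exp\sum_C\theta_C(x_C),\qquad\theta\in\Theta=\prod_C\mathcal B_C, \tag{5}$$

where $C$ ranges over the maximal cliques. Let $N(v)$ be the set of neighbours of $v$, and put $F_v(x_v,x_{N(v)})=\sum_{C\ni v}\theta_C(x_C)$.

**Assumption 2** (Edge Coverage). Every vertex and every edge of $G$ lies in some pattern.

**Definition 3** (Probing Potentials). The parameter $\theta$ is *probing* if the following holds for every non-isolated $v$. The closure of $\{F_v(t,\cdot):t\in\mathcal X_v\}$ in $\mathcal B_{N(v)}$ contains all functions $\sum_{u\in N(v)}g_u(x_u)$ with $g_u\in C_c(\mathcal X_u)$.

Thus suitable values of a variable tilt its neighbours in any prescribed additive direction.

**Proposition 3** (Probing Is Typical). *The probing parameters contain a dense $G_\delta$ in $\Theta$. Suppose the $\theta_C$ are independent centred stationary Gaussian fields, each with Hölder continuous covariance and an almost everywhere positive spectral density. Then $\theta$ lies in $\Theta$ and is probing almost surely. This includes Matérn and squared-exponential kernels.*

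**Theorem 3** (Hull Criterion for Mixed Data). *Consider model (5) under Assumption 2.*

*(a) If $\theta$ is probing and $U$ is hull-covered, then $(p_\theta)_U$ is identified.*

*(b) Suppose that $G$ is chordal or that every pair of coordinates lies in a pattern. If $V$ is not hull-covered, then no $p_\theta$ is identified.*

*(c) If $\theta$ is probing, and a law of the form (5) on another graph $G'$ has the same bivariate marginals as $p_\theta$, then $G\subseteq G'$. Hence $G$ is the unique minimal graph compatible with the bivariate marginals.*

### 3.6 Verification

A graph can have exponentially many maximal cliques, but few need to be inspected. A *clique cutset* is a clique, possibly empty, whose removal leaves a disconnected graph.

**Algorithm 1** Hull-coverage test

**Input:** graph $G$, patterns $\mathcal H$, target $U$.

1. Compute $\operatorname{conv}(U)$ and all pattern hulls.
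2. Decompose $G[\operatorname{conv}(U)]$ along clique cutsets into pieces that have none.
3. For each piece not contained in a pattern hull, list its maximal cliques. Reject as soon as one lies in no pattern hull.
4. Accept if no rejection occurred.

**Proposition 4** (Verifiability). *Algorithm 1 decides hull coverage in time polynomial in $d$ and $|\mathcal H|$.*

## 4 EXAMPLES

### 4.1 Graph Families

Table 1 specialises Theorem 1. The second row follows from Lemma 1(c).

| Graph | The joint law is generically identified if and only if |
|---|---|
| Forest | every edge lies on the path between two coordinates of one pattern |
| No clique cutset (cycles, square grids of side at least 3) | some pattern contains a non-adjacent pair, or every clique lies in a pattern |
| Complete graph minus the edge $ab$ | some pattern contains $\{a,b\}$, or both maximal cliques are patterns |
| Complete graph | complete rows occur |

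Table 1: The criterion on countable alphabets, under Assumption 1.

The third graph also illustrates Theorem 3. Its single conditional independence statement lets bivariate marginals determine, almost surely, a $d$-dimensional density with interactions of order $d-1$.

### 4.2 Two Files with No Common Column

Take the path $a-s-b$ with patterns $\{a,b\}$ and $\{s\}$, and suppose

$$p_{ab}=\frac1{12}\begin{pmatrix}1&0&1\\0&2&2\\1&2&3\end{pmatrix},\qquad p_s=\Big(\frac13,\frac23\Big).$$

Since $X_s$ has two states, $p_{ab}$ is a sum of two nonnegative rank-one matrices. The zeros force these to be $\frac1{12}(1,0,1)^\top(1,0,1)$ and $\frac2{12}(0,1,1)^\top(0,1,1)$. Their masses are $1/3$ and $2/3$, which assigns them to the states of $X_s$. The joint law is therefore determined. The proof of Theorem 1 places this mechanism, with arbitrarily small mass, at each separator needed to build a hull.

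### 4.3 Role of the Assumptions

Hull coverage is not sufficient on a fixed finite alphabet. A path with $m\ge2$ states per vertex has $(d-1)(m-1)^2+d(m-1)$ parameters. Its end pair and univariate marginals supply only $(m-1)^2+d(m-1)$ numbers.

Assumption 2 cannot be replaced by Assumption 1 in Theorem 3(a). Take the graph and patterns of Section 4.2 with Gaussian $\mu_v$. Let $\varphi$ be the decreasing map that preserves the law of $X_s$. Gaussian tails give $\varphi(t)/t\to-1$ as $|t|\to\infty$. Hence $p(x_a\mid\varphi(x_s))\,p(x_s)\,p(x_b\mid\varphi(x_s))$ belongs to (5), and it has the same pattern marginals as $p$. For probing $\theta$ it differs from $p$, because conditioning on $X_a$ can concentrate $X_s$ near any point (Lemma 7).

## 5 CONCLUSION

For countable-state Markov laws under MCAR, with every coordinate sometimes observed, a pattern generically reveals its entire hull. Hull coverage then decides which marginals can be recovered. With observed edges, the same criterion is sufficient almost surely in the Gaussian process model of Section 3.5.

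Both positive arguments rely on rare values, so the required samples may be very large. They do not cover the compactly supported densities, bounded above and below, that are assumed in the MOT paper. Exact generic criteria for that class, for fixed finite alphabets, and for continuous variables with unobserved edges are not obtained here.

## A PRELIMINARY

For $A\subseteq V$, let $N(A)$ be the set of vertices outside $A$ that have a neighbour in $A$. Put $N[a]=N(a)\cup\{a\}$. The four lemmas of this section are known or routine, and proofs are included for completeness.

**Lemma 1** (Convex Sets).

*(a) $K$ is convex if and only if $N(D)$ is a clique for every component $D$ of $G-K$.*

*(b) If $K$ is convex and $p$ factorises over $G$, then $p_K$ factorises over $G[K]$.*

*(c) If $G$ has no clique cutset, every convex set is a clique or equals $V$.*

*Proof.* (a) Suppose an induced path with ends in $K$ leaves $K$. The two vertices flanking a maximal segment outside $K$ are non-adjacent neighbours of one component. Conversely, two non-adjacent neighbours of $D$ are joined by a shortest path through $D$, and this path is induced.

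(b) A clique that meets $D$ lies in $D\cup N(D)$. Integrating the factors of these cliques over $x_D$ leaves a function on the clique $N(D)$.

(c) If $K\ne V$ is convex and is not a clique, then $N(D)$ separates $D$ from the nonempty set $K\setminus N(D)$. □

**Lemma 2** (Close Separator; cf. Heng et al., 2025). *Let $U$ be non-convex. Choose non-adjacent $a,b\in U$ joined by a path whose interior avoids $U$. Put $T=U\setminus\{a,b\}$, let $B$ be the component of $b$ in $G-(T\cup N[a])$, and put $S=N(B)\setminus T$. Then*

$$\emptyset\ne S\subseteq N(a),\qquad S\subseteq\operatorname{conv}(U)\setminus U,$$

*and $S\cup T$ separates $a$ from $b$. Repeating $U\leftarrow U\cup S$ reaches $\operatorname{conv}(U)$ in at most $d$ steps.*

*Proof.* Such $a,b$ exist by Lemma 1(a). We have $N(B)\subseteq T\cup N[a]$, and $a$ has no neighbour in $B$. So $S\subseteq N(a)$ and $S\cap U=\emptyset$. Every path from $b$ to $a$ meets $N(B)\subseteq S\cup T$. The chosen path avoids $T$, so $S\neq\emptyset$. For $s\in S$, the edge $as$ followed by a shortest path from $s$ to $b$ through $B$ is an induced path. Hence $s\in\operatorname{conv}(U)$. □

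**Lemma 3** (The Countable Model). *Every law on $\mathbb N^d$ that factorises with nonnegative potentials lies in $\mathcal P_G$. Every law in $\mathcal P_G$ is globally Markov. The strictly positive laws in $\mathcal P_G$ form a dense $G_\delta$.*

*Proof.* For the first claim, restrict the potentials to $[m]^d$, add $\eta>0$ to each, and normalise. Then let $\eta\to0$ and $m\to\infty$. For the second, conditional independence is a family of polynomial identities in marginal probabilities, so it passes to limits.

For the third, each set $\{p:p(x)>0\}$ is open. A law in $\mathcal F_m$ is approximated by strictly positive factorising laws: extend each potential by zero and add $\eta\prod_{v\in C}2^{-x_v}$. □

By the Hammersley–Clifford theorem, these strictly positive laws are exactly the strictly positive Markov laws on $\mathbb N^d$.

**Lemma 4** (Finite Tables).

*(a) For every law $r$ with support $[m]^d$, some $q\in\mathcal F_m$ has the same clique marginals as $r$.*

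*(b) Let $K$ be convex, $p\in\mathcal F_m$ and $q\in\mathcal P_G$. If $q_C=p_C$ for all cliques $C\subseteq K$, then $q_K=p_K$.*

*Proof.* (a) Maximise entropy among laws on $[m]^d$ with these marginals. The maximiser $q$ is positive, because $r$ is feasible and $-t\log t$ has infinite slope at zero. By Lagrange multipliers, $\log q$ is a sum of clique functions.

(b) Each univariate marginal of $q_K$ has support $[m]$. Approximate $q$ by laws in $\mathcal F$, marginalise to $K$, and condition on $[m]^K$. By Lemma 1(b) this gives positive factorising laws $r_n$ on $[m]^K$ with $r_n\to q_K$. Since $\log(p_K/r_n)$ is a sum of clique functions,

$$0=\sum(p_K-q_K)\log\frac{p_K}{r_n}=\mathrm{KL}(p_K\|r_n)+\mathrm{KL}(q_K\|p_K)-\mathrm{KL}(q_K\|r_n).$$

Thus $\mathrm{KL}(q_K\|p_K)\le\mathrm{KL}(q_K\|r_n)\to0$. □

## B PROOFS

### B.1 Semicontinuity of the Radius

**Lemma 5** (Compactness). *Let Assumption 1 hold. If $p,q^n\in\mathcal P_G$ and $q^n_\Lambda\to p_\Lambda$ for all $\Lambda\in\mathcal H$, then a subsequence converges to some $q\in\mathcal P_G$ with the pattern marginals of $p$. Consequently $\rho_U$ is upper semicontinuous, and $\{\rho_U=0\}$ is a $G_\delta$.*

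*Proof.* All univariate marginals converge, so $(q^n)$ is tight. A tight sequence of laws on a countable discrete space has an $\ell^1$-convergent subsequence, and $\mathcal P_G$ is closed.

Now let $p^n\to p$. Choose $q^n$ attaining (2) at $p^n$ to within $1/n$. Apply the first claim along a subsequence that realises $\limsup\rho_U(p^n)$. This gives $\rho_U(p)\ge\limsup\rho_U(p^n)$. Hence each set $\{\rho_U<1/k\}$ is open. □

It therefore suffices to prove identification on a dense set. That set may consist of laws with zeros, and it may differ from one separator to the next.

### B.2 Recovery of One Separator

**Lemma 6** (Separator Recovery). *Let $U,a,b,T,B,S$ be as in Lemma 2. There is a dense set of $p\in\mathcal P_G$ with the following property. If $q\in\mathcal P_G$, $q_U=p_U$, and $q_s=p_s$ for each $s\in S$, then $q_{U\cup S}=p_{U\cup S}$.*

*Proof.* Fix $p^0\in\mathcal F_m$. We construct such a $p$ arbitrarily close to $p^0$. The steps are (i) adding anchor states, (ii) separating subset sums, (iii) recovering rank-one terms, and (iv) recovering their labels.

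**(i) Anchor states.** Choose distinct integers $\langle\sigma\rangle>m$, one for each $\sigma\in[m]^S$. Let $\Omega$ be the set of $x$ such that:

- $x_v\in[m]$ for all $v\notin B\cup\{a\}$, and in particular on $S\cup T$;
- either $x_a\in[m]$ or $x_a=\langle x_S\rangle$;
- either $x_v\in[m]$ for all $v\in B$, or $x_v=\langle x_S\rangle$ for all $v\in B$.

The indicator of $\Omega$ is a product of vertex and edge factors. To see this, allow the values in $[m]$ at every vertex, and allow the values $\langle\sigma\rangle$ only on $B\cup\{a\}$. On each edge inside $B$, require the two values to be equal if either exceeds $m$. On each edge $vs$ with $v\in B\cup\{a\}$ and $s\in S$, require $x_s=\sigma_s$ whenever $x_v=\langle\sigma\rangle$. These constraints define $\Omega$, because $B$ is connected and every $s\in S$ is adjacent both to $a$ and to a vertex of $B$.

Put $\bar x_v=\min(x_v,m)$. For $\eta>0$ and positive numbers $z_{v,j}$, define

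$$p(x)\ \propto\ \mathbf 1_\Omega(x)\;p^0(\bar x)\;\eta^{\#\{v:\,x_v>m\}}\prod_{v\in S\cup T}z_{v,x_v}. \tag{6}$$

This law factorises over $G$, so it lies in $\mathcal P_G$. It tends to $p^0$ as $\eta\to0$ and all $z_{v,j}\to1$.

**(ii) Distinct subset sums.** Fix $\eta$. Up to a common normaliser, the numbers $p_{S\cup T}(\sigma,\tau)$, for $(\sigma,\tau)\in[m]^S\times[m]^T$, are distinct monomials in $z$ with positive coefficients. Sums over two different index sets therefore differ by a nonzero polynomial. Choose $z$ near $1$ outside the zero sets of these finitely many polynomials. Then different subsets of $[m]^S\times[m]^T$ have different $p$-probabilities.

**(iii) Rank-one terms.** Let $q$ be as in the statement. Under $q$, the vector $X_{S\cup T}$ also lies in $[m]^S\times[m]^T$. Fix $\tau$ and define matrices indexed by the values $(\alpha,\beta)$ of $(X_a,X_b)$:

$$\Gamma(\alpha,\beta)=p_U(\alpha,\beta,\tau),\qquad Q_\sigma(\alpha,\beta)=q_{U\cup S}(\alpha,\beta,\sigma,\tau).$$

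Then $\Gamma=\sum_\sigma Q_\sigma$, a sum of $k=m^{|S|}$ terms. Each term is nonnegative and has rank at most one, because $S\cup T$ separates $a$ from $b$. By (6), $\Gamma(\langle\sigma\rangle,\langle\sigma'\rangle)$ is positive when $\sigma=\sigma'$ and zero otherwise.

A nonnegative rank-one matrix that is positive at two of these diagonal entries is also positive at an off-diagonal one. So each term is positive at no more than one of the $k$ diagonal entries. All $k$ entries must be covered by the $k$ terms. Hence there is a permutation $\kappa_\tau$ of $[m]^S$ such that $Q_{\kappa_\tau(\sigma)}$ is positive at $(\langle\sigma\rangle,\langle\sigma\rangle)$.

For $\sigma'\ne\sigma$, the term $Q_{\kappa_\tau(\sigma')}$ is positive at $(\langle\sigma'\rangle,\langle\sigma'\rangle)$. It vanishes at $(\langle\sigma\rangle,\langle\sigma'\rangle)$ and at $(\langle\sigma'\rangle,\langle\sigma\rangle)$. Having rank one, it vanishes on the whole row and column $\langle\sigma\rangle$. Thus $Q_{\kappa_\tau(\sigma)}$ agrees with $\Gamma$ on that row and column, and

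$$Q_{\kappa_\tau(\sigma)}(\alpha,\beta)=\frac{\Gamma(\alpha,\langle\sigma\rangle)\,\Gamma(\langle\sigma\rangle,\beta)}{\Gamma(\langle\sigma\rangle,\langle\sigma\rangle)}.$$

The same formula holds for $p$ with the identity permutation. Therefore

$$q_{U\cup S}(\alpha,\beta,\kappa_\tau(\sigma),\tau)=p_{U\cup S}(\alpha,\beta,\sigma,\tau). \tag{7}$$

**(iv) Labels.** Let $s\in S$ and $j\in[m]$. By (7), the equality $q_s(j)=p_s(j)$ says that the sets

$$\{(\sigma,\tau):\kappa_\tau(\sigma)_s=j\}\qquad\text{and}\qquad\{(\sigma,\tau):\sigma_s=j\}$$

have the same $p$-probability. By (ii) they are equal. This holds for all $s$ and $j$, so every $\kappa_\tau$ is the identity. Now (7) gives the claim. □

### B.3 Proof of Proposition 1 (Uncovered Cliques)

*Proof.* The right side of (3) is continuous in $p$, and $\rho_C$ is upper semicontinuous. So it suffices to treat $p\in\mathcal F_m$. The case $m=1$ is trivial. For $m\ge2$, define

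$$\delta(x)=\mathbf 1\{x_C\in\{1,2\}^C\}\ \Big(\prod_{v\in C}(-1)^{x_v}\Big)\min_{y\in\{1,2\}^C}p(y,x_{-C}).$$

Summing $\delta$ over any one coordinate in $C$ gives zero, and $\|\delta_C\|_1$ equals the right side of (3).

For $0<t<1$, the law $p+t\delta$ has support $[m]^d$. Lemma 4(a) gives $q\in\mathcal F_m$ with the same clique marginals. Then $q$ agrees with $p$ on every clique that does not contain $C$. This includes every clique inside a pattern hull. By Lemma 4(b), $q$ agrees with $p$ on each pattern hull, and hence on each pattern. Finally $\|q_C-p_C\|_1=t\|\delta_C\|_1$. Let $t\to1$. □

### B.4 Proof of Theorem 1 (Hull Criterion) and Corollary 1

*Proof.* Say that a family satisfying Assumption 1 *recovers* $A$ if its marginals identify $p_A$ for a dense set of $p$. By Lemma 5 the set of all such $p$ is then a dense $G_\delta$.

**(i) Transitivity.** Suppose $\mathcal H$ recovers $A_1,\dots,A_k$, and $\mathcal H\cup\{A_1,\dots,A_k\}$ recovers $A$. By Baire's theorem the corresponding $k+1$ dense $G_\delta$ sets have a dense intersection. At each law in this intersection, the marginals on $\mathcal H$ determine those on the $A_i$, and hence the marginal on $A$. So $\mathcal H$ recovers $A$.

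**(ii) Hulls are recovered.** Suppose $\mathcal H$ recovers a non-convex set $A$, and let $S$ be its separator from Lemma 2. By Lemma 6 and Assumption 1, $\mathcal H\cup\{A\}$ recovers $A\cup S$. By (i), so does $\mathcal H$. Starting from a pattern and iterating shows that $\mathcal H$ recovers every pattern hull.

**(iii) Part (a).** Let $U$ be hull-covered. By Lemma 4(b), the marginals on the pattern hulls identify $p_{\operatorname{conv}(U)}$ at every $p$ in the dense set $\mathcal F$. By (i) and (ii), $\mathcal H$ recovers $\operatorname{conv}(U)$, and hence $U$.

**(iv) Part (b).** Let $C\subseteq\operatorname{conv}(U)$ be a clique in no pattern hull. By Proposition 1, $\rho_C(p)>0$ for every strictly positive $p$. If $U$ is convex, then $\rho_U\ge\rho_C$, which proves the last assertion.

For general $U$, suppose the $G_\delta$ set $\{\rho_U=0\}$ is dense in some nonempty open set. By (ii), the family $\mathcal H\cup\{U\}$ recovers $\operatorname{conv}(U)$. Baire's theorem and Lemma 3 then give a strictly positive $p$ at which $\mathcal H$ identifies $p_U$ and $\mathcal H\cup\{U\}$ identifies $p_{\operatorname{conv}(U)}$. At this law $\rho_C(p)=0$, a contradiction.

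**(v) Corollary 1.** If $V$ is hull-covered, then $\{\rho_V<\varepsilon\}$ is open and dense. Its intersection with the open $\varepsilon$-ball around $p^0$ therefore meets $\mathcal F$. Otherwise the continuous lower bound (3) is positive at $p^0$. □

### B.5 Proof of Proposition 2 (No Uniform Recovery)

*Proof.* The first claim is Lemma 4(b) with $K=V$.

Suppose a clique $C$ lies in no pattern, and fix $p^0\in\mathcal F_m$ and $0<\eta<1$. On $[m+1]$ define

$$w=(1,\dots,1,\,1-\eta,\,\eta),\qquad h=(0,\dots,0,\,-\eta,\,1-\eta).$$

With $\bar x_v=\min(x_v,m)$, put

$$p(x)=p^0(\bar x)\prod_{v\in V}w(x_v),\qquad q(x)=p(x)\Big(1+\prod_{v\in C}h(x_v)\Big).$$

Summing $q-p$ over any coordinate in $C$ gives zero. So $p$ and $q$ are distinct members of $\mathcal F_{m+1}$ with equal pattern marginals. Both tend to $p^0$ as $\eta\to0$. Every nonempty open set therefore contains two distinct laws that generate identically distributed data. □

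### B.6 Proof of Theorem 2 (Consistency)

*Proof.* Under the Hamming cost, $\frac12\|r-r'\|_1\le\mathrm W_1(r,r')\le\frac d2\|r-r'\|_1$. Almost surely the pattern frequencies converge to $\pi$, and the empirical marginals converge in $\ell^1$. Thus $\widehat{\mathrm{MW}}_n(p)\to0$, which forces $\widehat{\mathrm{MW}}_n(\hat p^{\,n})\to0$. Hence $\hat p^{\,n}_\Lambda\to p_\Lambda$ for all patterns.

By Lemma 5, every subsequence has a further subsequence converging to a competitor in (2). This proves the first bound. The left side of (4) is at most $\|\hat p^{\,n}_\Lambda-p_\Lambda\|_1+\|\hat p^{\,n}_U-p_U\|_1\le2\|\hat p^{\,n}_U-p_U\|_1$, however conditionals on null events are defined. Theorem 1(a) completes the proof. □

### B.7 Proof of Theorem 3 (Hull Criterion for Mixed Data)

Call a function *tame* if it is continuous and is $O(e^{\varepsilon|x|})$ for every $\varepsilon>0$. Sums and products of tame functions are tame. By dominated convergence, so are their partial integrals against $\mu$. We write $f_A$ for the integral of $f$ over the coordinates outside $A$. Three consequences will be used.

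- Every marginal density in (5) is positive and tame, with tame reciprocal. Almost-everywhere identities between such densities hold everywhere.
- Conditional laws are continuous in total variation in the conditioning variables, by Scheffé's lemma.
- For tame $h$, the map $F\mapsto e^Fh$ is continuous from $\mathcal B_A$ to $L^1(\mu_A)$, by dominated convergence.

**Lemma 7** (Steering). *Let $\theta$ be probing, let $a$ be non-isolated, and let $y\in\mathcal X_{N(a)}$. There are $t_n\in\mathcal X_a$ such that, under $p=p_\theta$, the law of $X_{-a}$ given $X_a=t_n$ converges weakly to*

$$\nu^y=\delta_y\otimes p(dx_{V\setminus N[a]}\mid X_{N(a)}=y).$$

*Proof.* The conditional density of $X_{N(a)}$ given $X_a=t$ is proportional to $e^{F_a(t,\cdot)}h$, where $h$ is positive, tame and independent of $t$. By probing, the total variation closure of these laws contains, for each $k$, the law proportional to

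$$\exp\Big(k\sum_{u\in N(a)}(1-|x_u-y_u|)_+\Big)\,h\,d\mu_{N(a)}.$$

The sum is maximal at $y$ and is bounded away from its maximum outside any neighbourhood of $y$. Every such neighbourhood has positive measure. So these laws converge weakly to $\delta_y$ as $k\to\infty$, and a diagonal choice gives $t_n$. The local Markov property and continuity of conditionals give the limit for the remaining coordinates. □

**Lemma 8** (Separator Recovery for Mixed Data). *Let $U,a,b,T,B,S$ be as in Lemma 2. Let $p=p_\theta$ with $\theta$ probing, and let $q$ be any law in (5). If $q_U=p_U$ and $q_{\{a,s\}}=p_{\{a,s\}}$ for all $s\in S$, then $q_{U\cup S}=p_{U\cup S}$.*

*Proof.* We (i) identify the conditional law of $X_b$, and then (ii) invert it one vertex at a time.

**(i) The conditional law of $X_b$.** Fix $y\in\mathcal X_{N(a)}$ and take $t_n$ from Lemma 7. Under $p(\cdot\mid X_a=t_n)$, each $X_s$ with $s\in S$ tends to $y_s$ in probability, and $X_T$ converges in law to $\nu^y_T$. These statements involve only marginals shared by $p$ and $q$, so they also hold under $q(\cdot\mid X_a=t_n)$.

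Take bounded continuous functions $\phi$ and $\chi$, and put $k_q(x_S,x_T)=\mathbb E_q[\phi(X_b)\mid x_S,x_T]$. This function is bounded and continuous. Since $S\cup T$ separates $a$ from $b$, Slutsky's lemma gives

$$\mathbb E_q[\phi(X_b)\chi(X_T)\mid X_a=t_n]=\mathbb E_q[k_q(X_S,X_T)\chi(X_T)\mid X_a=t_n]\longrightarrow\int k_q(y_S,\cdot)\,\chi\,d\nu^y_T.$$

The left side is unchanged when $q$ is replaced by $p$. Hence $k_q(y_S,\cdot)=k_p(y_S,\cdot)$ on the support of $\nu^y_T$, which is $\{y_{T\cap N(a)}\}\times\mathcal X_{T\setminus N(a)}$. As $y$ and $\phi$ are arbitrary, $q(x_b\mid x_S,x_T)=p(x_b\mid x_S,x_T)$ everywhere.

**(ii) Propagation through $B$.** By (i) and separation, the tame ratio $q_{U\cup S}/p_{U\cup S}$ depends only on $(x_a,x_S,x_T)$. In particular it involves no coordinate of $B$. Define the tame function

$$f=\Big(\frac{q_{U\cup S}}{p_{U\cup S}}-1\Big)\,p.$$

Then $f_{U\cup S}=q_{U\cup S}-p_{U\cup S}$ and $f_U=0$. We claim that

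$$f_R=0\ \text{ and }\ v\in R\cap B\quad\Longrightarrow\quad f_{R\cup N(v)}=0. \tag{8}$$

The function $f$ depends on $x_v$ only through the factor $e^{F_v}$. So $f_{R\cup N(v)}=e^{F_v}h$, with $h$ tame and independent of $x_v$. Put $J=N(v)\setminus R$, which we may assume is nonempty, and fix $x_{R\setminus\{v\}}$. The hypothesis says that $\int e^{F_v(t,\cdot)}h\,d\mu_J=0$ for every $t$. By probing and dominated convergence,

$$\int h\prod_{u\in J}e^{g_u(x_u)}\,d\mu_J=0\qquad\text{for all }g_u\in C_c(\mathcal X_u).$$

The linear span of $\{e^g:g\in C_c\}$ contains $C_c$, because it contains $1$ and $1+\varepsilon\phi$ for $\phi\in C_c$ and small $\varepsilon$. By multilinearity, the finite signed measure $h\,d\mu_J$ annihilates all products of compactly supported continuous functions. So $h=0$, which proves (8).

Start from $R=U$, which contains $b$. Since $B$ is connected, repeated use of (8) gives $f_R=0$ for some $R\supseteq U\cup B\cup N(B)$. This set contains $S$, so $f_{U\cup S}=0$. □

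*Proof of Theorem 3.* We first record a uniqueness fact and then prove the three parts.

**(i) Uniqueness on convex sets.** Suppose $p$ and $q$ in (5) agree on all cliques of a convex set $K$. The factors produced in the proof of Lemma 1(b) are positive and tame, with tame reciprocals. Thus $\log(q_K/p_K)$ is a sum of sublinear clique functions, each integrable under both laws. Therefore

$$\int(q_K-p_K)\log(q_K/p_K)\,d\mu_K=0.$$

The integrand is positive wherever $q_K\ne p_K$, so $q_K=p_K$.

**(ii) Part (a).** Let $q$ have the pattern marginals of $p_\theta$. The pairs $\{a,s\}$ in Lemma 8 are edges, so Assumption 2 supplies their marginals. Iterating Lemmas 2 and 8 shows that $q$ and $p_\theta$ agree on every pattern hull. Apply (i) with $K=\operatorname{conv}(U)$.

**(iii) Part (b): the graph.** Choose a maximal clique $C$ in no pattern hull. We claim that $N(D)\ne C$ for every component $D$ of $G-C$.

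Suppose otherwise. Choose a minimal connected $D'\subseteq D$ in which every vertex of $C$ has a neighbour. Maximality of $C$ gives $|D'|\ge2$. Let $u\ne u'$ be leaves of a spanning tree of $D'$. By minimality there are $c,c'\in C$ whose only neighbours in $D'$ are $u$ and $u'$ respectively. A shortest path from $u$ to $u'$ in $D'$, together with $c'$ and $c$, is a chordless cycle of length at least four. This is impossible if $G$ is chordal.

If instead all pairs are observed, then $K=\operatorname{conv}\{u,c'\}$ lies in a pattern hull. So some $z\in C$ is outside $K$. The path $u,c,c'$ is induced, which gives $c\in K$. Follow a path from $z$ through $D'$ to $u$, and let $w\in D'$ be its first vertex in $K$. Then $w,c,c'$ are all neighbours of the component of $G-K$ containing $z$. By Lemma 1(a), $w$ is adjacent to both $c$ and $c'$. Hence $u=w=u'$, a contradiction. The claim follows.

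**(iv) Part (b): the competitor.** Let $p=p_\theta$ be arbitrary. For $v\in C$, choose a nonzero $h_v\in C_c(\mathcal X_v)$ with $\int h_v\,d\mu_v=0$. For small $\varepsilon>0$ put

$$q=p\,\Big(1+\varepsilon\,\frac{\prod_{v\in C}h_v}{p_C}\Big),\qquad\text{so that}\qquad q-p=\varepsilon\prod_{v\in C}h_v(x_v)\prod_Dp(x_D\mid x_{N(D)}).$$

Then $q$ belongs to (5) and differs from $p$. A clique other than $C$ is either a proper subset of $C$ or lies in some $D\cup N(D)$. In the first case, integrate out all components and then a vertex of $C$ outside the clique. In the second, integrate out the other components and then a vertex of $C\setminus N(D)$. In both cases the marginal of $q-p$ vanishes. By (i), $q$ and $p$ agree on every pattern hull.

**(v) Part (c).** Let $q$ be the law on $G'$. Suppose $ab$ is an edge of $G$ but not of $G'$, and put $R=V\setminus\{a,b\}$. Take $y$ and $t_n$ as in Lemma 7. Because the bivariate marginals agree, under $q(\cdot\mid X_a=t_n)$ we have $X_b\to y_b$ in probability, and the laws of $X_R$ are tight.

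Put $\phi=\min(1,|X_b-y_b|)$. The function $k(x_R)=\mathbb E_q[\phi\mid x_R]$ is continuous and strictly positive. By the Markov property on $G'$,

$$\mathbb E_q[\phi\mid X_a=t_n]=\mathbb E_q[k(X_R)\mid X_a=t_n].$$

The left side tends to zero. By tightness the right side stays bounded away from zero, a contradiction. □

### B.8 Proof of Proposition 3 (Probing Is Typical)

*Proof.* Division by $1+|x|$ identifies $\mathcal B_A$ with $C_0(\mathcal X_A)$. So $\mathcal B_A$ is separable, compactly supported functions are dense in it, and its continuous functionals are given by finite signed measures. By separability it suffices to treat one vertex $v$, one function $g=\sum_ug_u$ and one $\varepsilon>0$. Consider

$$\mathcal O=\{\theta:\ \|F_v(t,\cdot)-g\|<\varepsilon\text{ for some }t\in\mathcal X_v\}.$$

**(i) Category.** For fixed $t$ the map $\theta\mapsto F_v(t,\cdot)$ is continuous, so $\mathcal O$ is open. Take a compactly supported $\theta$, and take $t\in\mathcal X_v$ with $|t|$ so large that $F_v(t,\cdot)=0$. For each $u\in N(v)$, add $(1-|x_v-t|)_+\,g_u(x_u)$ to one potential whose clique contains $u$ and $v$. The new slice at $t$ equals $g$, and the change has norm $O(1/|t|)$. So $\mathcal O$ is dense.

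**(ii) Support of a Gaussian slice.** The fields have continuous versions. Their suprema over unit cubes share a sub-Gaussian tail, so by Borel–Cantelli they grow at most like $\sqrt{\log|x|}$. Hence $\theta\in\Theta$ almost surely.

The slice $Z_t=F_v(t,\cdot)$ has a centred Gaussian law $\gamma$ on $\mathcal B_{N(v)}$ that does not depend on $t$. The support of such a law is the common kernel of the continuous functionals with variance zero (Bogachev, 1998, Section 3.6). If $s_C$ is the spectral density of $\theta_C$, a signed measure $\nu$ has variance

$$\sum_{C\ni v}\int\big|\widehat{\nu_{C\setminus\{v\}}}(\omega_{C\setminus\{v\}})\big|^2\,s_C(\omega)\,d\omega,$$

where $\nu_{C\setminus\{v\}}$ is its marginal and the hat denotes the Fourier transform. If this variance is zero, all these marginals vanish, and so $\nu(g)=0$. Thus $g$ is in the support of $\gamma$.

**(iii) Recurrence.** Choose a ball $O$ around $g$, of radius below $\varepsilon$, with $\gamma(\partial O)=0$. By (ii), $\gamma(O)>0$. By the Riemann–Lebesgue lemma, covariances between evaluations of $Z_t$ and $Z_{t'}$ vanish as $|t-t'|\to\infty$. The pairs $(Z_t,Z_{t'})$ are tight, so they converge weakly to $\gamma\otimes\gamma$.

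Choose $t_i\in\mathcal X_v$ with $|t_i-t_j|\ge|i-j|$. The average $n^{-1}\sum_{i\le n}\mathbf 1\{Z_{t_i}\in O\}$ has mean $\gamma(O)$ and variance tending to zero. By Chebyshev's inequality, the probability that no $Z_{t_i}$ lies in $O$ is zero. So $\theta\in\mathcal O$ almost surely. □

### B.9 Proof of Proposition 4 (Verifiability)

*Proof.* Lemma 2 computes each hull in polynomial time. We use two published algorithms. Tarjan (1985) finds, in polynomial time, at most $d$ induced subgraphs without clique cutsets such that every clique lies in one of them. Tsukiyama et al. (1977), applied to the complement graph, list the maximal cliques of a graph with polynomial delay. Correctness follows because every clique lies in a piece.

It remains to bound the number of cliques listed. Let $A$ be a piece contained in no pattern hull. Each set $A\cap\operatorname{conv}(\Lambda)$ is convex in $G[A]$ and differs from $A$. By Lemma 1(c) it is a clique. A maximal clique of $G[A]$ that passes the test must therefore equal one of these at most $|\mathcal H|$ sets. So the algorithm lists at most $|\mathcal H|+1$ cliques per piece. □
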